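# The price of a state: minimax rates for online Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential complexities govern the rates of online learning when there is no state. Their extensions to online Markov decision processes (MDPs) contain an additional stability term, which has had to be estimated problem by problem. We determine how much the state costs. Consider an MDP with arbitrary state and action spaces, an arbitrary class of bounded costs, and a class of policies that mix in time $\tau$. Let $d(\varepsilon)$ be the sequential fat-shattering dimension of the steady-state costs. We construct a strategy whose regret over $T$ steps is

$$O\Big(\tau+\int_0^1\min\big\{T,\sqrt{\tau T\,d(\varepsilon)/\varepsilon}\,\big\}\,\mathrm d\varepsilon\Big).$$

For every prescribed function $d$, we exhibit an MDP on which the integral is optimal within a factor $O(\sqrt{\log T})$. When $d(\varepsilon)\asymp\varepsilon^{-p}$ with $p\neq1$, the bounds agree up to constants: the worst-case regret is of order $\sqrt T$ for $p<1$ and $T^{p/(p+1)}$ for $p>1$. Without a state, the rate $\sqrt T$ persists for all $p<2$. Thus a state can change the exponent even if it is forgotten in constant time. We also show that, when the transitions are adversarial, the Littlestone dimension of a policy class determines its minimax regret up to a factor independent of $T$.

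## 1 Introduction

In an online Markov decision process, an agent steers a Markov chain while an adversary changes the cost function at every step. The agent sees each cost function only after acting, and its regret is measured against the best stationary policy in hindsight. The model goes back to Even-Dar et al. [13] and Yu et al. [26]. For finite, uniformly mixing MDPs, regret $O(\sqrt T)$ can be reached through value functions [13] or through occupation measures [11].

Without a state, the theory extends far beyond the finite case. Sequential complexities bound the minimax regret of an arbitrary class [24], and relaxations turn these bounds into algorithms [23]. By a theorem of Block et al. [6], a class with sequential fat-shattering dimension $d(\varepsilon)$ has regret at most a constant times

$$\int_0^1\min\big\{T,\sqrt{T\,d(\varepsilon)}\,\big\}\,\mathrm d\varepsilon. \tag{1}$$

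Guan, Raginsky and Willett [19] set out to carry this theory over to MDPs. They bound the regret by a relaxation for a stateless game plus a *stationarization error*, which measures how far the chain lags behind the agent's policy. That error must be estimated separately for each algorithm. Bhatia and Sridharan [5] treat much more general dynamics. Their bound is again a sequential complexity plus a stability term, and they show that neither term can be omitted in general. (For general policy classes in linear systems, see the recent work of Xu [25].) These results leave a basic question open. Given only the mixing time and the complexity of the steady-state game, how large can the minimax regret be?

Two general devices are known for controlling the lag. The first holds the policy fixed during long phases [3, 19, 26], which turns a stateless rate $\sqrt T$ into $T^{2/3}$. The second runs a low-switching algorithm [16, 21] on finitely many experts [1, 13]. For infinite classes, the closest work is that of Daskalakis and Golowich [10]. They construct a stable proper learner for realizable problems, and they extend it to agnostic problems using experts at a single scale. A single scale $\alpha$ leads, up to logarithms, to a bound of the form $\alpha T+\sqrt{\tau Td(\alpha)}$.

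We show that the counterpart of (1) for MDPs is obtained by replacing $d(\varepsilon)$ with $\tau d(\varepsilon)/\varepsilon$. For $d(\varepsilon)\asymp\varepsilon^{-p}$, the exponents of $T$ are as follows.

| | $0<p<1$ | $1<p<2$ | $p>2$ |
|---|---|---|---|
| No state | $1/2$ | $1/2$ | $1-1/p$ |
| MDP: upper bound from the two devices | $\frac{p+1}{p+2}$ | $2/3$ | $\frac p{p+1}$ |
| MDP: matching bounds of this paper | $1/2$ | $\frac p{p+1}$ | $\frac p{p+1}$ |

Our construction draws on several earlier ideas. Randomized covers come from Alon et al. [2], and their multiscale form comes from [6]. Shrinking a set of hypotheses until its predictions can be realized by its own members is an idea from [10, 17, 20]. Chained exponential weights appear in [7, 15], and correction terms in exponential weights appear in [8]. The new ingredients are a cover whose members are both playable and rarely changing, and an aggregation inequality that carries the cost of switching through all scales.

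Section 2 states the problem. Section 3 develops the strategy and gives the main theorems, and Section 4 applies them. Section 5 lists what remains open. Proofs are in the appendices.

### 1.1 Summary of contributions

1. We bound the minimax regret by an integral that depends only on $T$, $\tau$ and $d(\cdot)$ (Theorem 1). The bound has no stability term and no logarithmic factor, and it assumes no convexity or smoothness.
2. For every function $d$, we construct one MDP that gives a nearly matching lower bound at all horizons (Theorem 2). It has a fixed, known transition law and satisfies the mixing condition of [13, 19] for all policies.
3. We deduce the exact worst-case rates for polynomial growth with $p\ne1$ (Corollary 1), and a criterion for sublinear regret (Corollary 2).
4. When transitions change as well, every class of deterministic policies with Littlestone dimension $d$ has minimax regret of order $\min\{T,\sqrt{\tau dT}\}$, up to a factor $\sqrt{\log(\tau|\mathsf U|)}$, where $\mathsf U$ is the action set (Theorem 3).

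### 1.2 Notation

We write $\langle\mu,f\rangle=\int f\,\mathrm d\mu$. The total variation distance is $\|\mu-\mu'\|=\sup_E|\mu(E)-\mu'(E)|$, and $\mathrm{KL}$ is relative entropy. A policy $P$ is a Markov kernel from states to actions. Together with a transition law $K$, it induces a kernel $K_P$ on states. The letters $c,C$ denote positive absolute constants, and $\log$ is the natural logarithm. A tree $\mathbf s$ of depth $n$ is a sequence of maps $\mathbf s_t$ on $\{\pm1\}^{t-1}$, $t\le n$. We abbreviate $\mathbf s_t(\sigma_1,\dots,\sigma_{t-1})$ to $\mathbf s_t(\sigma)$.

## 2 Problem formulation

Let the state space $\mathsf X$ and the action space $\mathsf U$ be standard Borel spaces. The agent knows the horizon $T$, the initial state $X_1$, the transition law $K$, and a class $\mathcal F$ of measurable costs $f:\mathsf X\times\mathsf U\to[0,1]$.

> The environment fixes $f_1,\dots,f_T\in\mathcal F$.
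>
> For $t=1,\dots,T$:
> - the agent sees $X_t$ and chooses $U_t$, possibly at random;
> - it pays $f_t(X_t,U_t)$ and is shown $f_t$;
> - the next state is drawn from $K(\cdot\mid X_t,U_t)$.

The agent competes with a nonempty class $\Pi$ of stationary policies.

**Assumption 1.** There are numbers $\beta_0=1,\beta_1,\beta_2,\dots$ with $\sum_k\beta_k\le\tau$ such that $\|\mu K_P^k-\mu'K_P^k\|\le\beta_k$ for all $P\in\Pi$ and all distributions $\mu,\mu'$.

The condition in [13, 19] requires every $K_P$ to contract total variation by a factor $e^{-1/\tau_0}$. It implies Assumption 1 for the class of all policies, with $\tau=\tau_0+1$.

### 2.1 Minimax regret

Each $P\in\Pi$ has a unique invariant law $\pi_P$. Its steady-state cost is $\ell_f(P)=\langle\pi_P\otimes P,f\rangle$. Put $\mathcal L=\{\ell_f:f\in\mathcal F\}$ and $\ell_t=\ell_{f_t}$. The minimax regret is

$$V_T=\inf_{\text{strategies}}\ \sup_{f_1,\dots,f_T}\Big\{\mathbb E\sum_{t=1}^Tf_t(X_t,U_t)-\inf_{P\in\Pi}\sum_{t=1}^T\ell_t(P)\Big\}.$$

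Following [24], a set $S\subseteq\Pi$ *shatters* an $\mathcal L$-valued tree $\boldsymbol\ell$ of depth $n$ at scale $\varepsilon$ if there is a real-valued tree $\mathbf s$ with the following property. For every $\sigma\in\{\pm1\}^n$, some $P\in S$ satisfies

$$\sigma_t\big(\boldsymbol\ell_t(\sigma)(P)-\mathbf s_t(\sigma)\big)\ge\varepsilon/2\qquad\text{for all }t\le n.$$

Let $\mathrm{fat}_\varepsilon(S)$ be the largest such depth, with $\mathrm{fat}_\varepsilon(\emptyset)=-1$. We call $d(\varepsilon)=\mathrm{fat}_\varepsilon(\Pi)$ the *profile* of the problem. It is nonincreasing and vanishes for $\varepsilon>1$.

### 2.2 Major challenges

The stateless theory approximates a policy by an expert that predicts its costs. Such an expert need not correspond to any policy, so the agent cannot play it. Moreover, two policies with almost equal steady-state costs may have very different invariant laws, and moving between them can cost order $\tau$. The agent therefore needs a distribution over actual policies that moves little in total variation. This movement has to be controlled at every scale of approximation at once.

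## 3 A general framework for online MDPs

### 3.1 Stationarization

A *rule* $A$ maps the environment's first $t-1$ moves to a countably supported distribution $A_t$ on $\Pi$, for $t\le T+1$. Its loss and its movement are

$$a_t=\langle A_t,\ell_t\rangle,\qquad m_t=\|A_{t+1}-A_t\|,\qquad M(A)=\sum_{t=1}^Tm_t.$$

The agent follows a rule by *lazy sampling*. It draws $P_1\sim A_1$ and uses the policy $P_t$ at time $t$. It then keeps $P_t$ with probability $\min\{1,A_{t+1}(P_t)/A_t(P_t)\}$. Otherwise it draws $P_{t+1}$ with probability proportional to $(A_{t+1}-A_t)_+$. The resulting bound is standard for finite classes [1, 13].

**Lemma 1.** *Under Assumption 1, lazy sampling satisfies*

$$\mathbb E\sum_{t=1}^Tf_t(X_t,U_t)\le\sum_{t=1}^Ta_t+\tau M(A)+\tau.$$

*Proof.* See Appendix A. ∎

The next two subsections apply to any set $\Pi$ and any class $\mathcal L\subseteq[0,1]^\Pi$.

### 3.2 Lazy covers

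A *random rule* is a family of rules $A^\omega$ indexed by a seed $\omega$ with law $w$. For each fixed history, the map $\omega\mapsto A_t^\omega$ is required to be measurable and to take countably many values.

**Definition 1.** A random rule is an *$(\varepsilon,H)$-cover* if, for every sequence of moves of the environment and every $P\in\Pi$, there is a law $Q$ on seeds such that

$$\mathrm{KL}(Q\|w)\le H,\qquad \mathbb E_Q\sum_{t=1}^T|a_t^\omega-\ell_t(P)|\le\varepsilon T,\qquad \mathbb E_QM(A^\omega)\le H.$$

**Lemma 2 (Covering).** *Suppose that $d$ is finite at every positive scale, and put*

$$H(\varepsilon)=13\sum_{k\ge0}(k+1)\,d(2^k\varepsilon/13). \tag{2}$$

*If $\varepsilon\in(0,1]$ and $H(\varepsilon)\le\varepsilon T$, then an $(\varepsilon,H(\varepsilon))$-cover exists. Moreover, $Q$ can be chosen so that the law of $A_t^\omega$ under $Q$ depends only on $P$ and $\ell_1,\dots,\ell_{t-1}$.*

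*Proof.* See Appendix B. ∎

### 3.3 Chaining

Let $B$ be a reference rule with losses $b_t$. For $\kappa\ge0$, define

$$\mathrm{Cost}_\kappa(A\mid B)=\sum_{t=1}^T\Big[a_t+\tau m_t+\kappa\big(|a_t-b_t|+\tau m_t\big)\Big].$$

For $\kappa=0$ this is the quantity in Lemma 1. The extra term charges a rule for moving and for departing from the reference. Half of this charge will pay for the movement caused by aggregating several rules.

Given a random rule, let $\eta=\kappa/(28\tau)$ and

$$y_t^\omega=|a_t^\omega-b_t|+\tau m_t^\omega,\qquad z_t^\omega=a_t^\omega-b_t+\tau m_t^\omega+\kappa y_t^\omega.$$

Both quantities are known after step $t$. The *aggregate* with reference $B$ and parameter $\kappa$ is the rule

$$\bar A_t=\int A_t^\omega\,w_t(\mathrm d\omega),\qquad w_t(\mathrm d\omega)\propto\exp\Big(-\eta\sum_{s<t}z_s^\omega\Big)w(\mathrm d\omega).$$

**Lemma 3 (Aggregation).** *Let $\tau\ge1$ and $0<\kappa\le1$. For every loss sequence and every law $Q$ on seeds,*

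$$\mathrm{Cost}_{\kappa/2}(\bar A\mid B)\le\mathbb E_Q\,\mathrm{Cost}_\kappa(A^\omega\mid B)+\frac{28\tau}{\kappa}\,\mathrm{KL}(Q\|w).$$

*Proof.* See Appendix C. ∎

The same functional appears on both sides, so the inequality can be iterated. Given a function $H$, put

$$\varepsilon_j=4^{-j},\qquad H_0=0,\qquad H_j=H(\varepsilon_j)\ \ (j\ge1),\qquad \kappa_j=\sqrt{\frac{\tau H_j}{\varepsilon_jT}}.$$

Let $J$ be the largest index with $\kappa_J\le1$.

> Let $A^0$ always play one fixed policy. This is a $(1,0)$-cover with a single seed.
>
> For $1\le j\le J$, let $(A^{j,\omega})_\omega$ be an $(\varepsilon_j,H_j)$-cover.
>
> Set $\widehat A^{J,\omega}=A^{J,\omega}$.
>
> For $j=J,\dots,1$ and each seed $\omega'$ of level $j-1$, let $\widehat A^{j-1,\omega'}$ be the aggregate of $(\widehat A^{j,\omega})_\omega$ with reference $A^{j-1,\omega'}$ and parameter $\kappa_j$.
>
> Output the rule $\widehat A^0$.

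**Proposition 1.** *Let $H:(0,1]\to[0,\infty)$ be nonincreasing and not identically zero. Suppose that an $(\varepsilon,H(\varepsilon))$-cover exists whenever $H(\varepsilon)\le\varepsilon T$. Then $A=\widehat A^0$ satisfies, for every loss sequence,*

$$\sum_ta_t+\tau M(A)-\inf_{P\in\Pi}\sum_t\ell_t(P)\le44\int_0^1\min\big\{T,\sqrt{\tau TH(\varepsilon)/\varepsilon}\,\big\}\,\mathrm d\varepsilon.$$

*Proof.* See Appendix D. ∎

The integrand has a simple interpretation. At scale $\varepsilon$, exponential weights with rate $\eta$ move by about $\eta\varepsilon$ per step, at a total cost $\tau\eta\varepsilon T$. This dominates the usual variance term $\eta\varepsilon^2T$. Balancing it against $H/\eta$ gives $\sqrt{\tau\varepsilon TH}$ in place of $\varepsilon\sqrt{TH}$.

### 3.4 Main results

For a nonincreasing function $d:(0,1]\to\{0,1,2,\dots\}$, define

$$I_T(d)=\int_0^1\min\Big\{T,\sqrt{\frac{\tau Td(\varepsilon)}\varepsilon}\Big\}\,\mathrm d\varepsilon,\qquad \Phi_T(d)=\inf_{0\le\alpha\le1}\Big\{\alpha T+\Big(\tau T\int_\alpha^1d(\varepsilon)\,\mathrm d\varepsilon\Big)^{1/2}\Big\}.$$

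**Theorem 1.** *Every online MDP that satisfies Assumption 1 and has a finite profile $d$ obeys*

$$V_T\le\tau+C\,I_T(d).$$

*Proof.* See Appendix E. ∎

**Theorem 2.** *Let $\tau\ge2$, and let $d:(0,1]\to\{0,1,2,\dots\}$ be nonincreasing. There is an online MDP with countable state and action spaces and profile at most $d$ such that:*

1. *for every stationary policy $P$, the kernel $K_P$ contracts total variation by a factor $1-1/\tau$;*
2. *for every cost sequence, $\Pi$ contains a best stationary policy in hindsight;*
3. *for every $T\ge1$,*

$$V_T\ge\frac{\Phi_T(d)}{240}\ge\frac{I_T(d)}{240\,(3+\sqrt{\log T})}.$$

*Proof.* See Appendix F. ∎

The first property implies Assumption 1. By the second, the regret is the same as against all stationary policies, the benchmark used in [19]. The construction adds cost terms whose steady-state mean is zero under every policy. These terms do not affect the stateless game, but they let the environment charge the agent for any change in the mean of the state.

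## 4 Examples and consequences

### 4.1 Polynomial profiles

**Corollary 1.** *Let $\tau\ge2$, $D\ge1$, $p\ge0$ and $T\ge\tau D$. Let $V_T^*$ be the supremum of $V_T$ over all problems that satisfy Assumption 1 and $d(\varepsilon)\le D\varepsilon^{-p}$. Up to constants depending only on $p$,*

$$V_T^*\asymp\begin{cases}\sqrt{\tau DT},&p<1,\\[2pt](\tau D)^{1/(p+1)}\,T^{p/(p+1)},&p>1.\end{cases}$$

*For $p=1$ and $\Lambda=\log(eT/(\tau D))$, we have $c\sqrt{\tau DT\Lambda}\le V_T^*\le C\Lambda\sqrt{\tau DT}$.*

*Proof.* See Appendix G. ∎

For $1<p<2$, the steady-state game has value $O(\sqrt T)$ by (1). Yet every strategy in the MDP of Theorem 2 has regret $\Omega(T^{p/(p+1)})$, even for $\tau=2$. The loss from stationarization can therefore be polynomially larger than the stateless value, whichever algorithm is used.

The profile can often be bounded without examining the dynamics. Suppose that every $f\in\mathcal F$ is uniformly within $\varepsilon/4$ of a fixed $n$-dimensional space $W$ of bounded measurable functions. Policies at different leaves of a shattered tree differ by at least $\varepsilon$ on some cost. Hence they differ by at least $\varepsilon/2$ on an element of $W$ with supremum norm at most $5/4$. Their steady-state laws are thus $2\varepsilon/5$-separated in the unit ball of $W^*$, and a volume comparison gives

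$$d(\varepsilon)\le n\log_2(1+5/\varepsilon).$$

Costs that are linear in $n$ features therefore have regret $O(\tau+\sqrt{\tau nT})$. For costs in a Hölder ball of order $s$ on $[0,1]^m$, piecewise polynomials give $n=O(\varepsilon^{-m/s})$, so the regret is $O(\tau+\sqrt{\tau T})$ whenever $s>m$. Neither statement requires linearity or smoothness of the transitions or of the policies.

### 4.2 Learnability

**Corollary 2.** *Suppose that Assumption 1 holds and that $\mathcal F$ is closed under $f\mapsto1-f$. Then $V_T=o(T)$ if and only if $d(\varepsilon)<\infty$ for every $\varepsilon>0$.*

*Proof.* See Appendix G. ∎

This is the same criterion as in stateless supervised learning [24], although the rates differ.

### 4.3 Changing transitions

We now consider the model of Abbasi-Yadkori et al. [1], who proved a $\sqrt T$ bound for finite policy classes. Let $\mathsf X$ be countable with at least two elements, let $\mathsf U$ be finite, and let $\Pi\subseteq\mathsf U^{\mathsf X}$.

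The environment fixes arbitrary costs $f_t:\mathsf X\times\mathsf U\to[0,1]$ and transition laws $K_t$. The only restriction is that $(K_t)_P$ contracts total variation by $1-1/\tau$ for each $P\in\Pi$. The pair $(f_t,K_t)$ is revealed after step $t$. Now $\ell_t(P)$ denotes the expected cost at time $t$ of following $P$ from the start. Let $V_T^{\rm adv}$ be the resulting minimax regret.

Consider complete binary trees in which each internal node carries a state and its two outgoing edges carry distinct actions. The *Littlestone dimension* of $\Pi$ is the largest depth of such a tree in which every root-to-leaf path agrees with some policy of $\Pi$ [9].

**Theorem 3.** *Let $\tau\ge2$ and $T\ge3\tau$. Every class $\Pi$ of Littlestone dimension $d\in[1,\infty]$ satisfies*

$$c\min\big\{T,\sqrt{\tau dT}\big\}\le V_T^{\rm adv}\le C\sqrt{\tau dT\log(\tau|\mathsf U|)}.$$

*Proof.* See Appendix H. ∎

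Here the lower bound holds for each individual class. The theorem extends the $\sqrt{dT}$ law of online classification [2, 4] to controlled Markov chains.

## 5 Conclusions

The mixing time and the sequential dimension of the steady-state game determine the worst-case regret of an online MDP, up to an additive $\tau$ and a factor $O(\sqrt{\log T})$. The critical growth rate for $\sqrt T$ regret is $1/\varepsilon$, compared with $1/\varepsilon^2$ when there is no state.

Three questions remain. We have not closed the gap of $\sqrt{\log T}$ at $p=1$. Theorem 1 is sharp over all MDPs with a given profile, but particular MDPs can be easier, and we do not have a characterization for each one. Finally, the strategy operates on subsets of $\Pi$, and we make no claim that it is computationally efficient.

## Appendix A. Proof of Lemma 1

Fix the cost sequence, so that the $A_t$ are deterministic. By induction, $P_t\sim A_t$ and $\Pr(P_{t+1}\ne P_t)=m_t$. The sequence $(P_t)$ is independent of the noise that generates actions and transitions. Condition on it, and divide time into maximal runs with a constant policy.

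Suppose that a run starts at time $s$ and uses $P$. At a time $t$ in this run, the law of $X_t$ is within $\beta_{t-s}$ of $\pi_PK_P^{t-s}=\pi_P$. The expected cost at time $t$ is therefore at most $\ell_t(P)+\beta_{t-s}$. Each run adds at most $\tau$ to $\sum_t\ell_t(P_t)$, and the expected number of runs is at most $1+M(A)$. ∎

## Appendix B. Proof of Lemma 2

Put $\delta=\varepsilon/13$, $\delta_k=2^k\delta$, $d_k=d(\delta_k)$ and $N=\sum_{k\ge0}d_k$. The hypothesis gives $\theta:=N/T\le\delta$.

**Step 1: a prediction for each set.** Fix a nonempty $S\subseteq\Pi$ and $\ell\in\mathcal L$. Let

$$v_k=\sup\big\{v:\mathrm{fat}_{\delta_k}(S\cap\{\ell\ge v\})=\mathrm{fat}_{\delta_k}(S)\big\}\in[0,1].$$

Define the open interval $E_k=(v_k-3\delta_k/2,\ v_k+\delta_k/2)$ and the sets

$$S^{k,+}(\ell)=S\cap\{\ell\ge v_k+\delta_k/2\},\qquad S^{k,-}(\ell)=S\cap\{\ell\le v_k-3\delta_k/2\}.$$

We claim that

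$$\mathrm{fat}_{\delta_k}\big(S^{k,\pm}(\ell)\big)<\mathrm{fat}_{\delta_k}(S). \tag{3}$$

For the plus sign, this follows from the definition of $v_k$. That definition also shows that $S\cap\{\ell\ge v_k-\delta_k/2\}$ has the same dimension as $S$. If $S^{k,-}(\ell)$ did too, we could join their shattered trees under a root labeled $\ell$, with threshold $v_k-\delta_k$. Then $S$ would shatter a tree deeper than its dimension. This proves (3).

For large $k$, $E_k$ contains $[0,1]$. Let $k^*\ge0$ be the least index for which $[0,1]\cap\bigcap_{k\ge k^*}E_k$ is nonempty, and choose a point $g_S(\ell)$ in this set.

For $P\in S$, define $h(S,\ell,P)$ as follows. If $\ell(P)$ lies in every $E_k$, put $h=0$. Otherwise let $k$ be the largest index with $\ell(P)\notin E_k$, and put $h=2^k$. In that case $P\in S^{k,\sigma}(\ell)$ for one sign $\sigma$, and we call $(k,\sigma)$ the pair *dictated by $P$*.

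In the first case, $\ell(P)$ and $g_S(\ell)$ both lie in $E_0$. In the second, $k^*\le k+1$, so both lie in $E_{k+1}$. Since $E_k$ has length $2\delta_k$,

$$|\ell(P)-g_S(\ell)|\le2\delta+4\delta\,h(S,\ell,P). \tag{4}$$

If $h=2^k$, then $S^{k,\sigma}(\ell)$ is nonempty, so (3) gives $d_k\ge1$ and hence $\delta_k\le1$. Thus $h\le1/\delta$ always, and $h$ vanishes identically when $N=0$.

**Step 2: realizing the prediction.** Call $S$ *settled* if there is a finitely supported law $q_S$ on $S$ with

$$|\langle q_S,\ell\rangle-g_S(\ell)|\le7\delta\qquad\text{for all }\ell\in\mathcal L. \tag{5}$$

We show that, if $S$ is not settled, there is a finitely supported law $\rho_S$ on $\mathcal L$ with

$$\mathbb E_{\ell\sim\rho_S}\,h(S,\ell,P)\ge1\qquad\text{for all }P\in S. \tag{6}$$

This uses a minimax theorem for classes of finite sequential dimension (cf. [10, 20]), for which we include a short argument. Identify $P$ with the function $\ell\mapsto\ell(P)$ in the Banach space of bounded functions on $\mathcal L$. By Grothendieck's criterion [18], the bounded set $S$ is relatively weakly compact provided that

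$$\lim_i\lim_j\ell^j(P^i)=\lim_j\lim_i\ell^j(P^i)$$

for all sequences $P^i\in S$ and $\ell^j\in\mathcal L$ for which both sides exist.

Suppose that the two sides differ by $3\gamma>0$. Passing to subsequences, we may assume that $\ell^j(P^i)$ is within $\gamma$ of the left side for $i\le j$, and within $\gamma$ of the right side for $i>j$. Binary search over $i$ then gives shattered trees of every depth at scale $\gamma$, contradicting $d(\gamma)<\infty$.

So $S$ is relatively weakly compact. By Krein's theorem, its closed convex hull $\mathcal C$ is weakly compact. Let $\zeta$ range over the finitely supported signed measures on $\mathcal L$ with $\sum_\ell|\zeta(\ell)|\le1$. The minimax theorem holds for a biaffine function on two convex sets when one set is compact and the function is continuous in that variable [14]. Hence

$$\sup_\zeta\min_{\psi\in\mathcal C}\sum_\ell\zeta(\ell)\big(\psi(\ell)-g_S(\ell)\big)=\min_{\psi\in\mathcal C}\sup_\ell|\psi(\ell)-g_S(\ell)|\ge7\delta.$$

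Choose $\zeta$ for which the minimum on the left is at least $6\delta$, and let $\rho_S$ be proportional to $|\zeta|$. Then $\mathbb E_{\rho_S}|\ell(P)-g_S(\ell)|\ge6\delta$ for every $P\in S$. Together with (4), this gives (6).

**Step 3: the random rule.** To *cut $S$ along $\ell$* means to draw $(k,\sigma)\in\{0,1,\dots\}\times\{\pm\}$ with probability $2^{-k-2}$ and replace $S$ by $S^{k,\sigma}(\ell)$. Start with $S=\Pi$. At each time $t$:

1. While $S$ is nonempty and not settled, draw $\ell\sim\rho_S$ and cut along $\ell$.
2. Output $q_S$.
3. If $t\le T$, observe $\ell_t$ and, with probability $\theta$, cut along $\ell_t$.

If $S$ becomes empty, the rule plays a fixed policy from then on. By (3), at most $d_k$ cuts with index $k$ can leave $S$ nonempty, so the loop terminates.

Take as seed a sequence of independent uniform variables that generates the draws. For a fixed loss sequence, the record of all draws has countably many possible values. We have therefore defined a random rule.

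**Step 4: the law $Q$.** Fix the losses and $P\in\Pi$, and change the draws as follows.

- In the loop, draw $\ell$ with probability proportional to $\rho_S(\ell)\,h(S,\ell,P)$.
- After observing $\ell_t$, cut with probability $\theta h_t$, where $h_t=h(S,\ell_t,P)$. This is at most $1$, since $\theta\le\delta$ and $h_t\le1/\delta$.
- In every cut, use the pair dictated by $P$.

The new law on records is absolutely continuous with respect to the old one. Let $Q$ have the corresponding likelihood ratio as its density with respect to $w$. The modified process uses no future losses, which proves the last assertion of the lemma.

Under $Q$, the set $S$ always contains $P$. There are therefore at most $d_k$ cuts with index $k$, and at most $N$ cuts in all. The output changes only after a cut, so $M(A^\omega)\le N\le H(\varepsilon)$.

A cut with index $k$ contributes at most $2^k\cdot2^{k+2}=4^{k+1}$ to the likelihood ratio. For cuts in the loop this uses (6). A decision not to cut contributes at most $1/(1-\theta)\le e^{2\theta}$. Hence

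$$\mathrm{KL}(Q\|w)\le\log4\sum_k(k+1)d_k+2N\le H(\varepsilon).$$

Finally, $\theta\,\mathbb E_Q\sum_th_t$ is the expected number of cuts along observed losses, which is at most $N=\theta T$. Thus $\mathbb E_Q\sum_th_t\le T$. This also holds when $N=0$, because then $h\equiv0$. By (4) and (5),

$$\mathbb E_Q\sum_t|a_t^\omega-\ell_t(P)|\le9\delta T+4\delta\,\mathbb E_Q\sum_th_t\le13\delta T=\varepsilon T.\qquad∎$$

## Appendix C. Proof of Lemma 3

Write $\mathbb E_t$ for integration against $w_t$, and omit $\omega$. Since $\tau\ge1$ and $\kappa\le1$,

$$0\le y_t\le2\tau,\qquad|z_t|\le2y_t,\qquad z_t^2\le8\tau y_t,\qquad|\eta z_t|\le1.$$

Let $Z_t=\mathbb E_te^{-\eta z_t}$. Using $|e^{-x}-1|\le2|x|$ for $|x|\le1$, we get

$$\|w_{t+1}-w_t\|\le\tfrac12|1-Z_t|+\tfrac12\mathbb E_t|e^{-\eta z_t}-1|\le\mathbb E_t|e^{-\eta z_t}-1|\le4\eta\,\mathbb E_ty_t.$$

The loss and movement of the aggregate therefore satisfy

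$$\bar a_t=\mathbb E_ta_t,\qquad|\bar a_t-b_t|\le\mathbb E_t|a_t-b_t|,\qquad\bar m_t\le\mathbb E_tm_t+4\eta\,\mathbb E_ty_t.$$

The coefficient of $\bar m_t$ in $\mathrm{Cost}_{\kappa/2}(\bar A\mid B)$ is at most $3\tau/2$, and $\kappa/2=14\tau\eta$. So the $t$-th term of this cost is at most

$$b_t+\mathbb E_tz_t-\Big(\frac\kappa2-6\tau\eta\Big)\mathbb E_ty_t\ \le\ b_t+\mathbb E_tz_t-\eta\,\mathbb E_tz_t^2\ \le\ b_t-\frac1\eta\log Z_t.$$

The last step uses $e^{-x}\le1-x+x^2$ for $|x|\le1$, and $\log Z_t\le Z_t-1$. The Gibbs variational inequality gives

$$-\frac1\eta\sum_t\log Z_t=-\frac1\eta\log\mathbb E_w\,e^{-\eta\sum_tz_t}\le\mathbb E_Q\sum_tz_t+\frac{\mathrm{KL}(Q\|w)}\eta.$$

Since $\sum_t(b_t+z_t^\omega)=\mathrm{Cost}_\kappa(A^\omega\mid B)$, the lemma follows. ∎

## Appendix D. Proof of Proposition 1

Monotonicity of $H$ gives $\kappa_j\ge2\kappa_{j-1}$. As $H$ is not identically zero, $J$ is finite. For $j\le J$ we have $\tau H_j\le\varepsilon_jT$, so the required covers exist. The rule $\widehat A^{j-1,\omega'}$ depends on $\omega'$ only through the losses of $A^{j-1,\omega'}$. Each level is therefore again a random rule.

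Fix the losses and $P\in\Pi$. Let $Q_j$ be the law supplied by the cover at level $j$, and put

$$G_j=\mathbb E_{\omega\sim Q_j}\,\mathrm{Cost}_{\kappa_j}\big(\widehat A^{j,\omega}\mid A^{j,\omega}\big).$$

Suppose that $\kappa_j>0$. Since $\kappa_{j-1}\le\kappa_j/2$, Lemma 3 gives

$$G_{j-1}\le\mathbb E_{\omega'\sim Q_{j-1}}\mathbb E_{\omega\sim Q_j}\,\mathrm{Cost}_{\kappa_j}\big(\widehat A^{j,\omega}\mid A^{j-1,\omega'}\big)+\frac{28\tau H_j}{\kappa_j}.$$

Replacing the reference by $A^{j,\omega}$ changes the cost by at most $\kappa_j\sum_t|a_t^{j,\omega}-a_t^{j-1,\omega'}|$. Compare both terms with $\ell_t(P)$. The expected change is then at most $\kappa_j(\varepsilon_j+\varepsilon_{j-1})T=5\kappa_j\varepsilon_jT$. Hence

$$G_{j-1}\le G_j+33\sqrt{\tau T\varepsilon_jH_j}. \tag{7}$$

If $\kappa_j=0$, then $H_j=0$, the law $Q_j$ equals the seed law, and the aggregate is a fixed average. In this case (7) follows from convexity of the loss and the movement.

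At the last level,

$$G_J\le\sum_t\ell_t(P)+\varepsilon_JT+2\tau H_J\le\sum_t\ell_t(P)+12\,\varepsilon_{J+1}T.$$

Let $\varphi(\varepsilon)=\min\{T,\sqrt{\tau TH(\varepsilon)/\varepsilon}\}$. Then $\varepsilon_j\varphi(\varepsilon_j)=\sqrt{\tau T\varepsilon_jH_j}$ for $1\le j\le J$, and $\varphi(\varepsilon_{J+1})=T$. Summing (7) and using that $\varphi$ is nonincreasing,

$$G_0-\sum_t\ell_t(P)\le33\sum_{j\ge1}\varepsilon_j\varphi(\varepsilon_j)\le44\int_0^1\varphi(\varepsilon)\,\mathrm d\varepsilon.$$

For $A=\widehat A^0$ we have $G_0=\sum_ta_t+\tau M(A)$. ∎

## Appendix E. Proof of Theorem 1

If $d\equiv0$, all policies in $\Pi$ have the same steady-state costs, and Lemma 1 applies to a constant rule. Otherwise, combine Lemmas 1 and 2 with Proposition 1, taking $H$ from (2).

The function $x\mapsto\min\{T,\sqrt x\}$ is subadditive, so the terms of (2) can be treated separately. In the $k$-th term, substitute $\varepsilon=13\cdot2^{-k}\gamma$. Since $d(\gamma)=0$ for $\gamma>1$, its contribution to the integral is at most

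$$13\cdot2^{-k}\int_0^1\min\Big\{T,\sqrt{(k+1)2^k\,\tau Td(\gamma)/\gamma}\Big\}\,\mathrm d\gamma\le13\sqrt{k+1}\;2^{-k/2}\,I_T(d).$$

These coefficients are summable. ∎

## Appendix F. Proof of Theorem 2

**The MDP.** For $i\ge1$, let $\lambda_i=\sup\{\varepsilon\in(0,1]:d(\varepsilon)\ge i\}$, with $\sup\emptyset=0$. The sequence $\lambda_i$ is nonincreasing and tends to zero, and

$$\#\{i:\lambda_i>\varepsilon\}\le d(\varepsilon),\qquad\int_\alpha^1d(\varepsilon)\,\mathrm d\varepsilon=\sum_i(\lambda_i-\alpha)_+.$$

Let $\mathsf X=\mathsf U$ be the set of binary sequences with finitely many ones, and let $X_1=0$. From state $x$ under action $u$, the next state is $x$, $u$ or $0$, with probabilities $1-2/\tau$, $1/\tau$ and $1/\tau$. The jump to $0$ gives property 1. Under any strategy,

$$\mathbb E[U_{t,i}-2X_{t,i}]=\tau\big(\mathbb EX_{t+1,i}-\mathbb EX_{t,i}\big). \tag{8}$$

Let $\mathcal F$ consist of the $[0,1]$-valued costs

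$$f_{i,\sigma,\xi}(x,u)=\frac12+\frac16\big[\sigma\lambda_ix_i+\xi(u_i-2x_i)\big],\qquad i\ge1,\quad\sigma,\xi\in\{-1,0,1\}.$$

By (8), the term containing $\xi$ has mean zero in the steady state of any policy. It follows that the steady-state mean of $x_i$ lies in $[0,1/2]$.

Let $\Pi$ consist of the policies $P_v$ that always play the action $v$. Under $P_v$, the mean of $x_i$ is $v_i/2$, so the steady-state cost of $f_{i,\sigma,\xi}$ is $\frac12+\sigma\lambda_iv_i/12$. Any cumulative steady-state cost is affine in finitely many of these means. This gives property 2.

In a tree shattered at scale $\varepsilon$, each node must use a coordinate with $\lambda_i\ge12\varepsilon$. Each outgoing edge then determines $v_i$, so no coordinate can occur twice on a path. The profile is therefore at most $d$.

**The cost sequence.** Fix a strategy and nonnegative integers $T_i$ with $\sum_iT_i\le T$. For each $i$ with $T_i\lambda_i>0$, put

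$$B_i=\min\{T_i,\lceil\tau/\lambda_i\rceil\},\qquad n_i=\lfloor T_i/B_i\rfloor\ge\frac{T_i}{2B_i}.$$

Reserve $n_i$ blocks of $B_i$ consecutive steps for coordinate $i$. At unused steps, play the constant cost $1/2$.

Give each block an independent uniform sign $\sigma$. At time $t$ in a block for coordinate $i$, play $f_{i,\sigma,\xi_t}$, where $\xi_t$ is the sign of $\mathbb E[U_{t,i}-2X_{t,i}]$. This expectation is computed with $f_1,\dots,f_{t-1}$ fixed. Each choice of block signs thus yields one deterministic cost sequence, as the protocol requires.

Consider a block starting at time $s$, and write $\bar x_t=\mathbb EX_{t,i}$ for the fixed sequence. By (8), the agent's expected cost in the block is

$$\frac{B_i}2+\frac16\sum_{t\in\text{block}}\Big[\sigma\lambda_i\bar x_t+\tau|\bar x_{t+1}-\bar x_t|\Big].$$

We have $\sum_t|\bar x_t-\bar x_s|\le(B_i-1)\sum_t|\bar x_{t+1}-\bar x_t|$ and $\lambda_i(B_i-1)\le\tau$. The cost is therefore at least $B_i/2+\sigma\lambda_iB_i\bar x_s/6$. The number $\bar x_s$ depends only on the signs of earlier blocks. Averaged over all signs, the agent's total cost is at least $T/2$.

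The comparator can set $v_i=1$ exactly when the signs for coordinate $i$ have a negative sum. A sum of $n$ uniform signs has expected absolute value at least $\sqrt{n/2}$, by Khintchine's inequality. Hence

$$V_T\ge\sum_i\frac{\lambda_iB_i}{24}\sqrt{\frac{n_i}2}\ge\frac1{48}\sum_i\min\big\{\lambda_iT_i,\sqrt{\tau\lambda_iT_i}\big\}. \tag{9}$$

**Allocation of time.** We may assume $\lambda_1>0$. Write $L_n=\lambda_1+\dots+\lambda_n$. If $\lambda_1T<\tau$, take $T_1=T$. The last sum in (9) is then $\lambda_1T\ge\Phi_T(d)$.

Otherwise, let $n\ge1$ be the largest index with $\lambda_n^2T\ge\tau L_n$. For $i\le n$ we have $T\lambda_i/L_n\ge\tau/\lambda_i\ge1$. Taking $T_i=\lfloor T\lambda_i/L_n\rfloor$ for these $i$ makes the last sum in (9) at least $\frac12\sqrt{\tau TL_n}$.

By maximality of $n$, we have $\lambda_{n+1}^2T\le\tau L_{n+1}\le2\tau L_n$. The choice $\alpha=\lambda_{n+1}$ then gives $\Phi_T(d)\le(1+\sqrt2)\sqrt{\tau TL_n}$. In both cases, $V_T\ge\Phi_T(d)/240$.

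**Comparison with $I_T$.** Given $\alpha$, split the integral $I_T(d)$ at $\max\{\alpha,\lambda_1/T\}$. Since $d$ vanishes above $\lambda_1$, the Cauchy–Schwarz inequality gives

$$I_T(d)\le\alpha T+\lambda_1+\Big(\tau T\log T\int_\alpha^1d(\varepsilon)\,\mathrm d\varepsilon\Big)^{1/2}.$$

Considering separately $\alpha\ge\lambda_1/2$ and $\alpha<\lambda_1/2$ shows that $\Phi_T(d)\ge\lambda_1/2$. Thus $I_T(d)\le(3+\sqrt{\log T})\,\Phi_T(d)$. ∎

## Appendix G. Proofs of Corollaries 1 and 2

**Corollary 1.** Put $r=\tau D/T\le1$ and $\varepsilon_*=r^{1/(p+1)}$. For $p<1$, direct integration gives $I_T\le2\sqrt{\tau DT}/(1-p)$. For $p\ge1$, split the integral at $\varepsilon_*$. This gives $I_T\le\frac{p+1}{p-1}\varepsilon_*T$ for $p>1$, and $I_T\le\Lambda\sqrt{\tau DT}$ for $p=1$. The additive $\tau$ in Theorem 1 is no larger than these bounds.

For the lower bounds, apply Theorem 2 to $d(\varepsilon)=\lfloor D\varepsilon^{-p}\rfloor\ge D\varepsilon^{-p}/2$. Separating the cases $\alpha\ge\varepsilon/2$ and $\alpha<\varepsilon/2$ gives

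$$\Phi_T(d)\ge\min\big\{\varepsilon T/2,\ \sqrt{\tau T\varepsilon d(\varepsilon)/2}\big\}\qquad\text{for every }\varepsilon\in(0,1].$$

Take $\varepsilon=1$ when $p<1$, and $\varepsilon=\varepsilon_*$ when $p>1$. For $p=1$, if $\alpha\ge r^{1/4}/2$, then $\alpha T\ge c\sqrt{\tau DT\Lambda}$. If $\alpha<r^{1/4}/2$, then $\int_\alpha^1d\ge cD\Lambda$. ∎

**Corollary 2.** If $d$ is finite, then $I_T(d)/T\to0$ by dominated convergence.

Suppose that $d(\varepsilon)=\infty$, and take a shattered tree of depth $T$. Follow it with independent uniform signs $\sigma_t$. At a node labeled $\ell_f$, play $\frac12-\sigma_t(f-\frac12)$, which belongs to $\mathcal F$. Any strategy has expected cost $T/2$. The policy at the leaf has steady-state cost at most

$$\frac T2-\frac{\varepsilon T}2-\sum_t\sigma_t\Big(\mathbf s_t(\sigma)-\frac12\Big).$$

The last sum has mean zero, so $V_T\ge\varepsilon T/2$. ∎

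## Appendix H. Proof of Theorem 3

**Upper bound.** Assume $d<\infty$. Rules may now depend on the past pairs $(f_s,K_s)$, and Lemma 3 and Proposition 1 are unaffected. Lemma 1 also remains valid. In its proof, replace $\pi_P$ by the state law obtained by following $P$ from the start, and take $\beta_k=(1-1/\tau)^k$. It remains to construct covers.

Let $\mathcal B_n$ be the countable class of functions $\Pi\to\{0,1\}$ computed by decision trees that query at most $n$ values $P(x)$. We first show that its profile is at most $2d\log_2(2en|\mathsf U|)$. A similar logarithmic bound for iterated classifiers appears in [12].

At any query, at most one answer preserves the Littlestone dimension of the remaining policies. By induction, the policies reach at most $\sum_{i\le d}\binom Ni(|\mathsf U|-1)^i$ leaves of a query tree of depth $N$. For $N\ge d$, this is at most $(eN|\mathsf U|/d)^d$.

A shattered $\mathcal B_n$-valued tree of depth $yd$, with $y\ge1$, expands into a query tree of depth at most $nyd$. At least $2^{yd}$ of its leaves are reached. Hence

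$$2^y\le en|\mathsf U|\,y\le2en|\mathsf U|\,2^{y/2},$$

which proves the bound on the profile.

Now fix $\varepsilon$ and put $n=\lceil4\tau/\varepsilon\rceil$. After step $t$, sample a trajectory tree [22] using fresh randomness. Start from the initial state at time $\max\{1,t-n\}$. For each node and each action, draw a successor from the transition law for that time, continuing up to time $t$. Label each final state-action pair $(x,u)$ with a Bernoulli variable of mean $f_t(x,u)$.

Let $\widehat\ell_t(P)$ be the label that $P$ reaches. Then $\widehat\ell_t\in\mathcal B_{n+1}$, and

$$|\mathbb E\widehat\ell_t(P)-\ell_t(P)|\le(1-1/\tau)^n\le\varepsilon/4\qquad\text{for all }P\in\Pi.$$

Feed the losses $\widehat\ell_t$ to the cover of Lemma 2 for $\mathcal B_{n+1}$ at accuracy $\varepsilon/2$. Include the simulation randomness in the seed. Given $P$, define $Q$ by leaving the law of the simulations unchanged and, conditionally on them, using the law from Lemma 2.

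The bounds on relative entropy and movement are preserved. By the last assertion of Lemma 2, $A_t^\omega$ is independent of $\widehat\ell_t$ under $Q$. Jensen's inequality therefore gives

$$\mathbb E_Q\sum_t|\langle A_t^\omega,\ell_t\rangle-\ell_t(P)|\le\frac{\varepsilon T}2+\mathbb E_Q\sum_t|\langle A_t^\omega,\widehat\ell_t\rangle-\widehat\ell_t(P)|\le\varepsilon T.$$

The sum in (2) has $O(\log(2/\varepsilon))$ nonzero terms. For a large enough $C$, the function

$$H(\varepsilon)=Cd\,\log(\tau|\mathsf U|/\varepsilon)\,\log^2(2/\varepsilon)$$

is thus at least twice the quantity (2) for $\mathcal B_{n+1}$ at accuracy $\varepsilon/2$. So an $(\varepsilon,H(\varepsilon))$-cover exists whenever $H(\varepsilon)\le\varepsilon T$. Finally,

$$\int_0^1\sqrt{H(\varepsilon)/\varepsilon}\,\mathrm d\varepsilon=O\big(\sqrt{d\log(\tau|\mathsf U|)}\big).$$

Proposition 1 and Lemma 1 give the upper bound, since $\tau\le\sqrt{\tau dT}$.

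**Lower bound.** We embed the classification lower bound of [4]. Fix distinct states $x^0,x^1$ and put $n=\lceil\tau\rceil$. For a node of a Littlestone tree, with state $x$ and actions $u^+,u^-$, define a block of $n+2$ steps:

1. The first step has cost zero and sends every state to $x$.
2. The second step has cost zero. Action $u^+$ leads to $x^1$ with probability $1-1/\tau$. All other transitions lead to $x^0$.
3. In each of the next $n$ steps, $x^1$ stays in place with probability $1-1/\tau$, whatever the action. All other transitions lead to $x^0$. The cost is $\frac12+\frac\sigma2\mathbf 1\{X_t=x^1\}$, where $\sigma$ is an independent uniform sign drawn once for the block.

Each of these kernels sends mass at least $1/\tau$ to a common state, so it satisfies the contraction condition. The expected cost of a block is $n/2+\sigma G$ if $u^+$ is chosen at its second step, and $n/2$ otherwise, where

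$$G=\frac12\sum_{k=1}^n(1-1/\tau)^k\ge\frac\tau8.$$

The choice is made before $\sigma$ is revealed, so the agent pays $n/2$ per block on average.

There is room for $N=\lfloor T/(n+2)\rfloor\ge T/(6\tau)$ blocks. Put $d'=\min\{d,N\}$ and $r=\lfloor N/d'\rfloor$. Descend a Littlestone tree of depth $d'$, using each node for $r$ blocks. Follow the edge $u^+$ if the $r$ signs have a negative sum, and the edge $u^-$ otherwise. Unused steps have cost zero and lead to $x^0$. The resulting sequence does not depend on the agent's actions.

Some policy of $\Pi$ agrees with the whole path. By Khintchine's inequality, its expected advantage over the agent is at least

$$d'G\sqrt{r/8}\ge\frac\tau{32}\sqrt{d'N}\ge c\min\big\{T,\sqrt{\tau dT}\big\}.\qquad∎$$

## References

[1] Y. Abbasi-Yadkori, P. Bartlett, C. Szepesvári. Online learning in Markov decision processes with adversarially chosen transition probability distributions. arXiv:1303.3055, 2013.

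[2] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. STOC, 2021.

[3] R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.

[4] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.

[5] K. Bhatia, K. Sridharan. Online learning with dynamics: a minimax perspective. NeurIPS, 2020.

[6] A. Block, Y. Dagan, A. Rakhlin. Majorizing measures, sequential complexities, and online learning. COLT, 2021.

[7] N. Cesa-Bianchi, G. Lugosi. On prediction of individual sequences. *Ann. Statist.* 27, 1999.

[8] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 2007.

[9] A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR* 16, 2015.

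[10] C. Daskalakis, N. Golowich. Fast rates for nonparametric online learning: from realizability to learning in games. STOC, 2022.

[11] T. Dick, A. György, C. Szepesvári. Online learning in Markov decision processes with changing cost sequences. ICML, 2014.

[12] I. Doron-Arad, I. Mehalel, E. Mossel. A theory of online learning with autoregressive chain-of-thought reasoning. arXiv:2605.06819, 2026.

[13] E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. *Math. Oper. Res.* 34, 2009.

[14] K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39, 1953.

[15] P. Gaillard, S. Gerchinovitz. A chaining algorithm for online nonparametric regression. COLT, 2015.

[16] S. Geulen, B. Vöcking, M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT, 2010.

[17] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. STOC, 2021.

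[18] A. Grothendieck. Critères de compacité dans les espaces fonctionnels généraux. *Amer. J. Math.* 74, 1952.

[19] P. Guan, M. Raginsky, R. Willett. Relax but stay in control: from value to algorithms for online Markov decision processes. arXiv:1310.7300, 2013.

[20] S. Hanneke, R. Livni, S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. COLT, 2021.

[21] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *J. Comput. System Sci.* 71, 2005.

[22] M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NIPS, 1999.

[23] A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: from value to algorithms. NIPS, 2012.

[24] A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. *JMLR* 16, 2015.

[25] Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.

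[26] J. Y. Yu, S. Mannor, N. Shimkin. Markov decision processes with arbitrary reward processes. *Math. Oper. Res.* 34, 2009.
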